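# State Estimation for Almost Every Analytic Control-Affine System: Distinguishability Is Sufficient for Observer Design on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distinguishability is known to suffice for attitude observer design. This paper asks whether it also suffices for nonlinear systems with no group or linear structure. We consider analytic control-affine systems with $p$ inputs ranging over a polytope, $m$ continuously measured outputs, and trajectories in a known compact set. After almost every polynomial perturbation of such a system, no input makes more than $\lfloor p/m\rfloor+1$ states indistinguishable on any time interval. The bound is sharp if the state dimension is at least $m$. For every system with a finite bound of this kind, we construct a finite-dimensional observer that, on noise-free data, becomes exact in finite time along every distinguishable trajectory. The observer is a convex differential inclusion started at zero, and it requires neither persistent excitation nor advance knowledge of the input. On noisy data it reproduces the least-squares cost with a sufficiently large forgetting rate, up to an arbitrarily small change of that rate.

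## I. Introduction

No estimator can separate two trajectories that generate the same data. Distinguishability is therefore the weakest hypothesis under which a state can be reconstructed exactly. Most observer designs ask for much more, typically observability for every input or an excitation condition that holds uniformly in time.

Yi, Wang and Manchester [1] closed this gap for attitude estimation from a single vector. They used a parameter estimation-based observer (PEBO) [2], in which a copy of the kinematics turns the attitude into a constant parameter of a linear regression. The same principle works for state-affine systems [3], [4]. These results depend on special structure. Indeed, van Goor and Mahony [5] proved that a model with a stationary error exists only if the Lie algebra of the system is finite-dimensional.

Less is known for general systems. Gauthier and Kupka [6] showed that generic systems with more outputs than inputs are observable for every input and admit high-gain observers; see [7] for genericity in the control-affine class. With at least as many inputs as outputs, inputs that destroy observability can survive all small perturbations, and that theory does not apply. The transformations in [8] and the PEBO existence theory of Yi, Fang and Ortega [9] cover general time-varying systems. However, they are built from the backward flow, so for a system with inputs their evaluation generally requires the input history. Finitely many indistinguishable solutions have been reconstructed for particular system classes [10], and for autonomous systems under assumptions on the number of such solutions [11].

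We show that the conclusion of [1] holds for almost every analytic control-affine system, with bounded inputs and states. There are two contributions.

**C1** Almost every such system has at most $\lfloor p/m\rfloor+1$ mutually indistinguishable states, for every measurable input and on every interval. For $m>p$ this is the generic observability of [6], [7].

**C2** Every such system with a finite bound on this number has a finite-dimensional observer, given by a differential inclusion, which is exact as soon as the noise-free data determine the state. The distinguishing event may occur only once, at an unknown time, and be arbitrarily weak.

The observer uses the Gramian equation of Kalman-like designs [12] for a truncated bilinear model [13]. The main new step is to close the truncation on-line, using the Gramian itself. We prove that the states which nearly explain the data always gather around a bounded number of points. Interpolation at these points makes the truncation error small *relative to the cost*, so it never hides any evidence.

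*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $L_f$ for the Lie derivative. Points are *$\delta$-separated* if their pairwise distances are at least $\delta$. The letter $C$ denotes constants that may change from line to line.

Section II states the problem. Sections III and IV establish C1 and C2. Section V treats noise and limitations, Section VI gives examples, and Section VII concludes.

## II. Problem Formulation

Let $M\subset\mathbb R^N$ be an embedded real-analytic manifold of dimension $n\ge1$, such as an open subset of $\mathbb R^n$ or $SO(3)$. Consider

$$\dot x=f(x,u):=\sum_{i=0}^p u_if_i(x),\qquad y=h(x)\in\mathbb R^m, \tag{1}$$

where $u_0:=1$ and $f_i,h$ are analytic. An *input* is a measurable signal $(u_1,\dots,u_p)$ with values in a compact convex polytope $U\subset\mathbb R^p$ with nonempty interior. The solution at time $s$ that passes through $x$ at time $t$ is $X(s;t,x)$. The true trajectory stays in a known compact set $\mathcal X\subset M$.

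**Definition 1** (*Distinguishability and detectability*). A trajectory $x:[0,\infty)\to\mathcal X$ is *distinguishable* if no other trajectory in $\mathcal X$ has the same input and output. It is *detectable* if every such trajectory $x'$ satisfies $|x'(t)-x(t)|\to0$.

**Definition 2** (*Ambiguity*). The system (1) has *ambiguity at most $K$* if no input admits $K+1$ distinct trajectories in $M$ whose outputs coincide on an interval of positive length.

Given $u$ and a signal $y$, let $\mathcal C(t)$ be the set of end points of trajectories $[0,t]\to\mathcal X$ whose output equals $y$ almost everywhere. The least-squares cost with forgetting rate $\lambda$ is

$$V_\lambda(t,x):=\int_0^t e^{-\lambda(t-s)}\big|h(X(s;t,x))-y(s)\big|^2ds .$$

This is the cost of minimum-energy estimation [14] without process noise. It obeys a partial differential equation, which we aim to replace by a finite-dimensional system.

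## III. Conditions for Finite Ambiguity

We first show that finite ambiguity is automatically quantitative. Stratification was used in [6] to pass from analytic to measurable inputs, and the proof below adds a rate to that idea.

We use the following facts on globally subanalytic sets and maps [15]. They are closed under first-order definitions, admit finite analytic stratifications and subanalytic selections, and satisfy the Łojasiewicz inequality on compact sets. Taking closures preserves dimension. A positive subanalytic function of $\sigma>0$ exceeds some power of $\sigma$ near zero.

**Proposition 1.** The following statements are equivalent.

1. The system (1) has ambiguity at most $K$.
2. The requirement of Definition 2 holds for analytic inputs.
3. For every compact $\mathcal Y\subset M$ there are $\kappa\in\mathbb N$ and $\delta_0>0$ such that, for all $\delta\in(0,\delta_0]$, all inputs, and all $\delta$-separated $x_0,\dots,x_K\in\mathcal Y$,

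$$\max_a\big\|h(X(\cdot;t,x_a))-h(X(\cdot;t,x_0))\big\|_{L^2(t-\delta,t)}\ge\delta^\kappa. \tag{2}$$

*Proof.* The implications 3 ⇒ 1 ⇒ 2 are immediate. Assume 2. Let $\mathcal Y'$ be a compact subanalytic neighborhood of $\mathcal Y$ in $M$, and put $\mathcal P=(\mathcal Y')^{K+1}$. Write $\dot z=F(z,u)$ for $K+1$ copies of (1) with a common input. Set

$$\Delta(z)=\min_{a\ne b}|z_a-z_b|,\qquad Z_*=\{z\in\mathcal P:h(z_0)=\dots=h(z_K)\}.$$

*Claim.* For every compact subanalytic $Z\subset Z_*$ there is $k\ge2$ such that, for all small $\delta$, no trajectory in $\mathcal P$ of duration $\delta$ satisfies both $\Delta\ge\delta$ and $\operatorname{dist}(z,Z)\le\delta^k$ throughout.

We argue by induction on $\dim Z$, the empty set being trivial. Points with $\Delta=0$ are at distance at least $\delta/2$ from such a trajectory. We may thus replace $Z$ by the closure of $Z\cap\{\Delta>0\}$.

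Stratify $Z$ compatibly with $\{\Delta=0\}$, and let $Z^\circ$ be the union of the strata of top dimension. It is open in $Z$, and $\Delta>0$ on it. Define

$$\mathcal T=\{z\in Z^\circ:F(z,u)\in T_zZ^\circ\text{ for some }u\in U\}.$$

If $\dim\mathcal T=\dim Z$, some open piece of $Z^\circ$ carries an analytic selection $u(z)\in U$ with $F(z,u(z))$ tangent to it. An integral curve of this field contradicts statement 2. Hence the compact set $Z'=\overline{\mathcal T}\cup(Z\setminus Z^\circ)$ has smaller dimension. The claim holds for $Z'$ with some exponent $k'$.

For small $\sigma>0$ let $Z_\sigma=\{z\in Z:\operatorname{dist}(z,Z')\ge\sigma\}$ and

$$g(\sigma,s)=\min\{\operatorname{dist}(z+sF(z,u),Z):z\in Z_\sigma,\ u\in U\}.$$

We have $\liminf_{s\downarrow0}g(\sigma,s)/s>0$. Otherwise, compactness would give $z\in Z_\sigma$ and $u\in U$ with $F(z,u)$ tangent to $Z^\circ$.

Suppose that a trajectory stays within $\eta$ of $Z$ on $[t,t+\sigma]$, and that a point of $Z$ nearest to $z(t)$ lies in $Z_\sigma$. Since $F$ is affine in $u$,

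$$z(t+s)=z(t)+sF(z(t),u_{\rm av})+O(s^2),$$

where $u_{\rm av}\in U$ is the mean input on $[t,t+s]$. Thus $g(\sigma,s)\le C(\eta+s^2)$ for $s\le\sigma$, with $C$ depending only on $F$, $\mathcal P$ and $U$. Equivalently,

$$g_*(\sigma):=\sup_{0<s\le\sigma}\big(g(\sigma,s)-Cs^2\big)\le C\eta .$$

The function $g_*$ is positive and subanalytic, so $g_*(\sigma)>C\sigma^l$ for some $l\ge1$ and all small $\sigma$. Therefore a trajectory within $\sigma^l$ of $Z$ on $[t,t+\sigma]$ has $\operatorname{dist}(z(t),Z')\le2\sigma$.

Take $2\sigma=(\delta/2)^{k'}$ and $k=k'l+1$. For small $\delta$, the first half of a trajectory violating the claim for $Z$ would violate it for $Z'$, with $\delta/2$ in place of $\delta$. This proves the claim.

For small $\delta$, the trajectories in (2) stay in $\mathcal P$ and satisfy $\Delta\ge\delta/2$, by Gronwall's inequality. By the claim, $\operatorname{dist}(z,Z_*)>(\delta/2)^k$ at some instant. At that instant the Łojasiewicz inequality bounds one of the output differences below by a power of $\delta$. The outputs are uniformly Lipschitz in time, so (2) follows. ∎

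The next result shows that finite ambiguity is typical. Let $\Pi(x)$ be the orthogonal projection onto $T_xM$. A *polynomial perturbation of degree $D$* replaces $f_i$ by $f_i+\Pi P_i$ and $h$ by $h+P_h$, where $P_0,\dots,P_p,P_h$ are polynomial maps of degree at most $D$. As in [16], "almost every" refers to Lebesgue measure on the coefficients.

**Proposition 2.** Let $K=\lfloor p/m\rfloor+1$. There is $D_0(n,m,p)$ such that the following hold for $D\ge D_0$.

1. For any system (1), almost every polynomial perturbation of degree $D$ has ambiguity at most $K$.
2. If $f$ has no zero on $M\times U$, the same is true when only $h$ is perturbed.
3. If $n\ge m$, there is a nonempty $C^1$-open set of analytic systems on $M$ for which $K$ cannot be lowered.

*Proof.* We use a standard consequence of transversality. Suppose a smooth system has more equations than unknowns, and its derivative with respect to the coefficients is onto at every solution. Then it has no solution for almost all coefficients.

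Set $k=n(K+1)+p(p+1)+1$ and $D_0=(K+1)(k+1)$. Polynomials of degree $D_0$ realize arbitrary $k$-jets at $K+1$ distinct points.

*Stationary trajectories.* Fix $1\le s\le K+1$ and a set of $d$ input coordinates. Consider the equations

$$f(x_a,u)=0\quad(1\le a\le s),\qquad h(x_a)=h(x_1)\quad(2\le a\le s),$$

where the $x_a$ are distinct and $u\in\mathbb R^p$ vanishes in the chosen coordinates. There are $sn+m(s-1)$ equations and $sn+p-d$ unknowns. The derivative with respect to $(P_0,P_h)$ is onto. So, almost surely, a solution exists only if

$$d\le p-m(s-1). \tag{3}$$

Every $d$-dimensional affine subspace of $\mathbb R^p$ contains a point with $d$ vanishing coordinates. Consequently, if $s$ distinct points have equal outputs, the input values that hold them all at rest form either the empty set or an affine space whose dimension $d$ obeys (3).

*Moving trajectories.* By Proposition 1 it suffices to exclude $K+1$ distinct trajectories with equal outputs under an analytic input. Suppose $s$ of them are constant. By analyticity there is an instant at which all the others have nonzero velocity.

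If $s=0$, put $d=p$. At that instant the outputs satisfy the $mKk$ equations $y_a^{(j)}=y_0^{(j)}$, for $1\le a\le K$ and $1\le j\le k$. Here $mK\ge d+1$.

If $s\ge1$, the input lies in an affine space whose dimension $d$ satisfies (3), so

$$m(K+1-s)\ge p+1-m(s-1)\ge d+1 .$$

In particular $s\le K$. The $K+1-s$ moving trajectories have constant outputs, which gives the equations $y_a^{(j)}=0$ for $1\le j\le k$.

In both cases there are at least $(d+1)k$ equations. Write $u=b+Ww$ with $w(t)\in\mathbb R^d$. The unknowns are the states, the constants $b$ and $W$, and the derivatives of $w$ of orders $0,\dots,k-1$. Their number is at most

$$n(K+1)+p(p+1)+dk<(d+1)k .$$

The moving curves are immersed and pass through distinct points, so varying $P_h$ changes their output derivatives arbitrarily. Hence there is almost surely no solution. This proves statement 1. Under the hypothesis of statement 2 only $s=0$ occurs, and that case uses $P_h$ alone.

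*Sharpness.* Fix $u^*$ in the interior of $U$ and distinct points $x_1,\dots,x_K$. By interpolation, choose a system for which $h(x_a)=0$, $dh(x_a)$ is onto, $f(x_a,u^*)=0$, and the $m(K-1)\times p$ matrix

$$\big[L_{f_i}h(x_a)-L_{f_i}h(x_1)\big]_{2\le a\le K,\ 1\le i\le p}$$

has full row rank. This is possible because $n\ge m$ and $m(K-1)\le p$. Every $C^1$-close system has $K$ nearby points with zero output. Around them, the linear equations $\dot y_a=\dot y_1$ have an analytic solution $u(x_1,\dots,x_K)$ close to $u^*$. This feedback generates an input under which $K$ distinct trajectories share their output. ∎

## IV. Observer Design under Distinguishability

Assume that (1) has ambiguity at most $K$. Choose compact sets $\mathcal X\subset\mathcal X_1\subset\mathcal X_2\subset M$, each in the interior of the next relative to $M$. Take $\kappa$ from Proposition 1 with $\mathcal Y=\mathcal X_2$, and set $r=\kappa+1$.

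### A. Two Approximation Lemmas

Both lemmas are proved in the appendix. In the first, it is essential that $\ell$ does not depend on $C_0$.

**Lemma 1.** There is an integer $\ell=\ell(N,K,r)$, and for each $C_0$ a constant $C_1$, with the following property. Let $0<\tau\le1$, and let $J:\mathbb R^N\to[0,\infty)$ be smooth with derivatives up to order $2r+1$ bounded by $C_0$. Suppose that for all $\delta\in(0,\tau]$ and all $\delta$-separated $x_0,\dots,x_K\in\mathcal X_2$,

$$\max_aJ(x_a)\ge\delta^{2r-1}. \tag{4}$$

Then there are $a_1,\dots,a_\ell\in\mathcal X_1$ such that

$$\min_j|x-a_j|\le C_1\tau^{-1}J(x)^{1/(2r)}\qquad\text{for all }x\in\mathcal X_1 .$$

The second lemma is an elementary form of Kergin interpolation [17].

**Lemma 2.** For each smooth vector function $\varphi$ on $\mathbb R^N$ there is $C$ such that, for any $a_1,\dots,a_\ell\in\mathcal X_1$, some polynomial map $P$ of degree less than $r\ell$, with coefficients bounded by $C$, satisfies

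$$|\varphi(x)-P(x)|\le C\min_j|x-a_j|^r\qquad\text{for all }x\in\mathcal X_1 .$$

### B. Observer Using a Self-Tuned Linear Model

To encode the state constraint, pick a smooth function $\chi$ on $M$ whose zero set is $\mathcal X$. Put $\bar h=\operatorname{col}(h,\chi)$ and $\bar y=\operatorname{col}(y,0)$. For words $w$ over $\{0,\dots,p\}$ define $h_\emptyset=\bar h$ and $h_{wi}=L_{f_i}h_w$. Let $\mu(x)$ list the monomials on $\mathbb R^N$ of degree less than $r\ell$. The feature vector is

$$\psi=\operatorname{col}\big(1,\ (h_w)_{|w|<r},\ \psi_{\rm top}\big),\qquad \psi_{\rm top}=\operatorname{col}\big((h_w)_{|w|=r},\ \mu\big).$$

Let $E,E_\mu$ be the selection matrices with $\psi_{\rm top}=E^\top\psi$ and $\mu=E_\mu^\top\psi$, and put $\varphi_i=L_{f_i}\psi_{\rm top}$. Then

$$L_{f_i}\psi=A_i^0\psi+E\varphi_i,\qquad \bar h-\bar y=\Gamma(y)\psi .$$

Here $A_i^0$ places the block $h_{wi}$ in the position of $h_w$ for $|w|<r$, and its other rows vanish. The matrix $\Gamma(y)$ acts only on the first entry of $\psi$ and on $h_\emptyset$. When applying the lemmas, we extend $\psi$ and $\varphi_i$ from $\mathcal X_2$ to compactly supported smooth functions on $\mathbb R^N$.

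We approximate $\varphi_i$ by $B_i\mu$. Let $\beta$ bound the norms of the coefficient matrices that Lemma 2 provides for $\varphi_0,\dots,\varphi_p$. For $B=(B_0,\dots,B_p)$ with $\|B_i\|\le\beta$, define

$$A(u,B)=\sum_{i=0}^pu_i\big(A_i^0+EB_iE_\mu^\top\big),\qquad e_i(x,B)=\varphi_i(x)-B_i\mu(x).$$

Along any trajectory of (1),

$$\dot\psi=A\psi+E\sum_{i=0}^pu_ie_i . \tag{5}$$

Fix $\varepsilon>0$ and put $\bar u=\max_{U}\sum_{i=0}^p|u_i|$. For a symmetric matrix $S$, let

$$\Lambda(S,B)=\max_{0\le i\le p,\ x\in\mathcal X_1}\Big\{\big|\psi(x)^\top SE\,e_i(x,B)\big|-\frac{\varepsilon}{2\bar u}\,\psi(x)^\top S\psi(x)\Big\}.$$

Let $\mathcal B(S)$ be the set of minimizers of the convex function $\Lambda(S,\cdot)$ subject to $\|B_i\|\le\beta$. The observer is

$$\begin{aligned}
\dot S&=-\lambda S-A(u,B)^\top S-SA(u,B)+\Gamma(y)^\top\Gamma(y),\qquad B\in\mathcal B(S),\quad S(0)=0,\\
\hat x(t)&\in\operatorname*{arg\,min}_{x\in\mathcal X}J(t,x),\qquad J(t,x):=\psi(x)^\top S(t)\psi(x).
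\end{aligned}\tag{6}$$

A *solution* consists of a locally absolutely continuous $S$ and a measurable $B$ satisfying the first line almost everywhere. The order of (6) does not depend on $\varepsilon$, $\lambda$ or the signals.

**Proposition 3** (*Main result*). Suppose that (1) has ambiguity at most $K$. For all $\varepsilon,Y>0$ there is $\lambda_0$ such that the following holds for every $\lambda\ge\lambda_0$, every input, and every measurable signal $y$ with $|y|\le Y$. The observer (6) has a solution on $[0,\infty)$. Every solution is bounded and has these properties:

1. If $X(s;t,x)\in\mathcal X$ for all $s\in[0,t]$, then
$$V_{\lambda+\varepsilon}(t,x)\le J(t,x)\le V_{\lambda-\varepsilon}(t,x). \tag{7}$$
2. For all $t>0$, we have $\{x\in\mathcal X:J(t,x)=0\}=\mathcal C(t)$.

*Proof.* The function $\Lambda$ is continuous and is convex in $B$. Hence $\mathcal B$ is upper semicontinuous with nonempty compact convex values. The right-hand side of (6) is affine in $B$, measurable in time, and of linear growth in $S$. The existence theorem for convex differential inclusions [18], together with measurable selection, gives solutions on $[0,\infty)$.

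The main task is to prove

$$\min_{\|B'_i\|\le\beta}\Lambda(S(t),B')\le0\qquad\text{for all }t\ge0. \tag{8}$$

This is trivial at $t=0$. We prove it for $t>0$ when $S$ is driven by an *arbitrary* measurable $B(\cdot)$ with $\|B_i\|\le\beta$. The constants below do not depend on $t$, $\lambda$, $u$, $y$ or $B(\cdot)$.

*Step 1: The truncated directions have little weight.* Let $\alpha$ bound $\|A\|$, assume $\lambda\ge\max(4\alpha,1)$, and put $\tau=\min(t,1/\lambda)$. Let $\Phi(s,t)$ be the transition matrix of $A$ from time $t$ to time $s$. Then

$$S(t)=\int_0^te^{-\lambda(t-s)}\Phi(s,t)^\top\Gamma(y(s))^\top\Gamma(y(s))\Phi(s,t)\,ds. \tag{9}$$

It follows that $S\succeq0$ and $\|S\|\le C$.

Consider $G(s,t)=\Gamma(y(s))\Phi(s,t)E$. The first row of $\Phi E$ vanishes, so $G$ is the $h_\emptyset$ block of $\Phi E$. In a product of $j<r$ factors $A$, the rows indexed by $h_\emptyset$ involve only the blocks $h_w$ with $|w|=j$. These rows annihilate $E$. The Peano–Baker series therefore gives

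$$\|G(s,t)\|\le\big(\alpha(t-s)\big)^re^{\alpha(t-s)},\qquad s\le t. \tag{10}$$

Substitution in (9) yields

$$\|S(t)^{1/2}E\|^2\le C\int_0^tv^{2r}e^{-\lambda v/2}dv\le C\tau^{2r+1}. \tag{11}$$

*Step 2: Few separated states have small cost.* Let $x\in\mathcal X_2$, and let $\delta\le\tau$ be small. On $[t-\delta,t]$ the backward trajectory through $x$ stays in a fixed compact set, where the $e_i$ are bounded. Variation of constants in (5), with (10), gives

$$\big|\Gamma(y(s))\Phi(s,t)\psi(x)-\big(\bar h(X(s;t,x))-\bar y(s)\big)\big|\le C\delta^{r+1}$$

on that interval. Since $\lambda\delta\le1$, (9) implies

$$\sqrt{J(t,x)}\ge e^{-1/2}\Big(\|h(X(\cdot;t,x))-y\|_{L^2(t-\delta,t)}-C\delta^{r+3/2}\Big).$$

Take any $K+1$ points of $\mathcal X_2$ that are $\delta$-separated. By (2) and the triangle inequality, the norm on the right is at least $\delta^{r-1}/2$ for one of them, whatever $y$ is. So (4) holds for $J(t,\cdot)$ whenever $\delta\le\min(\tau,\delta_1)$, for some constant $\delta_1>0$. If $\lambda\ge1/\delta_1$, it holds for all $\delta\le\tau$.

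*Step 3: Closing the model.* Since $\|S\|\le C$, the derivatives of $J(t,\cdot)$ up to order $2r+1$ are uniformly bounded. Lemma 1 provides points $a_1,\dots,a_\ell$. Lemma 2 then provides $B'$ with $\|B'_i\|\le\beta$ and

$$|e_i(x,B')|\le C\min_j|x-a_j|^r\le C\tau^{-r}\sqrt{J(t,x)},\qquad x\in\mathcal X_1 .$$

By the Cauchy–Schwarz inequality and (11),

$$|\psi^\top SEe_i|\le\sqrt J\,\|S^{1/2}E\|\,|e_i|\le C\tau^{1/2}J\le C\lambda^{-1/2}J .$$

This proves (8) for large $\lambda$. The choices are not circular: they are made in the order $r$, $\ell$, $\psi$, $\beta$, $\alpha$, $\lambda_0$.

*Step 4: Comparison.* Now let $(S,B)$ solve (6). By (8), $\Lambda(S(t),B(t))\le0$ almost everywhere. Along a trajectory $\xi$ of (1), equations (5) and (6) give

$$\frac d{dt}J(t,\xi(t))=-\lambda J+|\bar h(\xi)-\bar y|^2+2\sum_{i=0}^pu_i\,\psi^\top SEe_i .$$

Hence, as long as $\xi\in\mathcal X_1$,

$$\Big|\dot J+\lambda J-|\bar h(\xi)-\bar y|^2\Big|\le\varepsilon J. \tag{12}$$

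Since $J(0,\cdot)=0$ and $\chi=0$ on $\mathcal X$, integration gives (7). In particular, $J(t,\cdot)$ vanishes on $\mathcal C(t)$.

Conversely, let $x\in\mathcal X$ and $J(t,x)=0$. Let $[s_0,t]\subset[0,t]$ be the largest interval ending at $t$ on which $\xi=X(\cdot;t,x)$ stays in $\mathcal X_1$. From (12) and $J\ge0$,

$$0=J(t,x)\ge\int_{s_0}^te^{-(\lambda+\varepsilon)(t-s)}\big(|h(\xi)-y|^2+\chi(\xi)^2\big)ds .$$

Thus $\xi$ reproduces $y$ and stays in $\mathcal X$ on $[s_0,t]$. Because $\mathcal X$ lies in the interior of $\mathcal X_1$, maximality forces $s_0=0$. Therefore $x\in\mathcal C(t)$. ∎

**Corollary 1.** Suppose that (1) has finite ambiguity, as almost every system does in the sense of Proposition 2. Tune (6) as in Proposition 3 with $Y\ge\max_{\mathcal X}|h|$, and drive it with the noise-free data of a trajectory $x$ in $\mathcal X$. Then every solution has the following properties.

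1. We have $\hat x(t)=x(t)$ at each $t>0$ at which the past data determine $x(t)$.
2. If $x$ is distinguishable, then $\hat x(t)=x(t)$ for all sufficiently large $t$.
3. If $x$ is detectable, then $|\hat x(t)-x(t)|\to0$.

Conversely, if an estimator is eventually exact (respectively, convergent) for all trajectories in $\mathcal X$ that generate given data, then these trajectories are distinguishable (respectively, detectable).

*Proof.* We have $J\ge0$ and $x(t)\in\mathcal C(t)$, so $\hat x(t)\in\mathcal C(t)$. This gives statement 1. For $t>0$, the initial states of the trajectories defining $\mathcal C(t)$ form a set of at most $K$ points. This set decreases with $t$, so it is eventually constant. From then on, $\hat x(t)$ lies on one of finitely many trajectories in $\mathcal X$ that have the same output as $x$ forever. Statements 2 and 3 follow. For the converse, one estimate serves all trajectories with the same data, and distinct trajectories under one input never meet. ∎

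**Remark 1.** On noise-free data we have $S(t)\psi(x(t))=0$. This is an exact linear regression in the features, of the kind a PEBO is designed to produce. In [1], [3] it comes from a linear model valid on the whole state space. Here the model is adjusted on-line and has to be accurate only where the cost is small.

## V. Discussions

**Remark 2** (*Robustness for every input*). Let the true trajectory stay in $\mathcal X$ and obey $\dot x=f(x,u)+d_x$, $y=h(x)+d_y$, with $|d_x|,|d_y|\le\nu$ and $|y|\le Y$. Take $\lambda\ge\max(\lambda_0,\varepsilon+2)$. The computation in Step 4 gives

$$\dot J\le-(\lambda-\varepsilon)J+\nu^2+C\nu\sqrt J\le-J+C\nu^2 .$$

So $x(t)$ and $\hat x(t)$ both belong to $\{x\in\mathcal X:J(t,x)\le C\nu^2\}$. By (4), for $t\ge1/\lambda$ and small $\nu$, this set is covered by $K$ balls of radius $C\nu^{2/(2r-1)}$. No excitation is assumed.

**Remark 3** (*Robustness under excitation*). In Remark 2, let $M=\mathcal X$ be compact. Suppose that the nominal outputs ending at any two states $x,x'$ at time $t$ differ by at least $\gamma(|x-x'|)$ in $L^2(t-T,t)$, where $\gamma$ is of class $\mathcal K$. The lower bound in (7) and the triangle inequality give

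$$\gamma(|\hat x(t)-x(t)|)\le Ce^{(\lambda+\varepsilon)T/2}\nu .$$

The bound worsens with the age $T$ of the distinguishing event. Under persistent noise, a single event may eventually be forgotten.

**Remark 4** (*Smooth implementation*). Fix $\eta>0$. The matrices $S$ satisfying (8) form a closed set. Near each of them, some constant $B$ gives $\Lambda<\eta$. By convexity, a partition of unity yields a smooth feedback $B(S)$, with $\|B_i\|\le\beta$, such that $\Lambda(S,B(S))\le\eta$ on this set. Since (8) was proved for arbitrary $B(\cdot)$, the resulting ordinary differential equation never leaves the set. For $\lambda>\varepsilon$ it satisfies (7) up to the additive error $2\bar u\eta/(\lambda-\varepsilon)$. Its order does not grow as $\eta\to0$.

**Remark 5** (*Limitations*). The result concerns existence. The order depends on a Łojasiewicz exponent and may be very large, and computing $\hat x$ requires a global minimization. The output must be available continuously. Finite ambiguity is sufficient but not necessary: the model of [1] has a circle of indistinguishable attitudes when the reference vector is constant, and is tractable because it is linear in the attitude matrix.

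## VI. Examples

**Example 1.** Let $M=\mathbb R^2$, $\mathcal X=[-2,2]^2$, $U=[-1,1]$, and

$$\dot x_1=-x_1+x_2^2+ux_2,\qquad\dot x_2=\cos(\pi x_2/2),\qquad y=x_1 .$$

Trajectories with equal outputs share $x_1$ and, almost everywhere, $x_2^2+ux_2$. The ambiguity is therefore at most two.

Let $b\not\equiv0$ be smooth, $C^1$-small and supported in $[1,2]$, and apply $u=\dot b+b$. Both $(1+b,1)$ and $(1-b,-1)$ are trajectories. They are the only ones with $y=1$ on $[0,1]$, and their outputs differ only where $b\ne0$. So both are distinguishable. After $t=2$ they generate identical data while remaining a distance two apart, and no sliding-window observability condition holds. One observer (6) identifies the true trajectory in finite time for every such $b$, however small.

**Example 2.** Consider $\dot R=R\omega_\times$ on $SO(3)$, where $\omega_\times v=\omega\times v$. Let $\omega$ range over a polytope that excludes zero, as for a spinning body. Let the sensor be a single analytic scalar function of $R$, such as an antenna gain pattern. By statement 2 of Proposition 2, after almost every polynomial perturbation of the sensor, at most four attitudes are mutually indistinguishable under any admissible motion. By Corollary 1, every distinguishable attitude trajectory is then recovered in finite time from noise-free data. The sensor need not be linear or polynomial in $R$.

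## VII. Concluding Remarks

For almost every analytic control-affine system with bounded inputs, bounded states and continuous noise-free measurements, distinguishability is necessary and sufficient for finite-time estimation by a finite-dimensional observer. Detectability plays the same role for asymptotic estimation. The reason is that no input can hide more than $\lfloor p/m\rfloor+1$ states from one another, so a model of fixed size can remain accurate near all candidates. It remains open whether the exact observer can be chosen locally Lipschitz, and how small its order can be.

## Appendix

### Proof of Lemma 1

Put $\varrho=J^{1/(2r)}$ and $d=c\tau$. The constant $c\in(0,1)$ will be taken small, depending on $C_0$, $K$, $r$ and the sets $\mathcal X_1,\mathcal X_2\subset M$.

*Step 1: Near-zeros occur at few scales.* We show that there is an integer $Q=Q(N,r)$ such that, for each $a\in\mathcal X_1$, the set

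$$\{|x-a|:x\in\mathcal X_1,\ 0<|x-a|\le d,\ \varrho(x)\le|x-a|\} \tag{13}$$

is covered by $Q$ intervals of the form $[s,4s]$.

Write $M$ near $a$ as a graph $x=\zeta(v)$ over $T_aM$, with $\zeta(0)=a$. For small $c$, the image of $\{|v|\le d\}$ lies in $\mathcal X_2$ and contains all points of $\mathcal X_1$ within distance $d$ of $a$. Moreover,

$$|v-v'|\le|\zeta(v)-\zeta(v')|\le2|v-v'| ,$$

and the derivatives of $\zeta$ up to order $2r+1$ are bounded uniformly in $a$.

Let $P$ be the Taylor polynomial of $J\circ\zeta$ of degree $2r$ at zero. For small $c$ we have $|J\circ\zeta-P|\le|v|^{2r}$ when $|v|\le d$. The set

$$\Omega=\{v:0<|v|\le d,\ P(v)\le(4^r+1)|v|^{2r}\}$$

contains the coordinates of all points $x$ in (13). On $\Omega$ we have $J\circ\zeta\le(4^r+2)|v|^{2r}$. Since $\Omega$ belongs to a semialgebraic family determined by $n\le N$ and $r$, it has at most $Q(N,r)$ connected components [15].

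Suppose a component contains points of norms $s$ and $2s$. It then contains points of norms $s(1+j/K)$ for $j=0,\dots,K$, whose images are $(s/K)$-separated. By (4),

$$(s/K)^{2r-1}\le(4^r+2)(2s)^{2r}.$$

This is impossible for $s\le c$ when $c$ is small. So on each component $|v|$ ranges within an interval $[s,2s]$, and $|\zeta(v)-a|$ within $[s,4s]$.

*Step 2: A packing bound.* Call a finite set $\mathcal A\subset\mathcal X_1$ *sparse* if $\varrho\le d/2$ on $\mathcal A$ and $|a-b|\ge\max(\varrho(a),\varrho(b))$ for all distinct $a,b\in\mathcal A$. By (4), such a set has no $K+1$ points that are $(d/2)$-separated. It is thus a union of $K$ pieces of diameter at most $d$.

There is $q=q(N)$ such that every bounded set in $\mathbb R^N$ is a union of $q$ subsets with at most one tenth of its diameter. Suppose that a piece $\mathcal A_0$ has more than $q^Q$ points. Repeatedly keeping a largest subset gives $\mathcal A_0\supset\dots\supset\mathcal A_Q$, each with at least two points, whose diameters satisfy $d_{j+1}\le d_j/10$.

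Fix $a\in\mathcal A_Q$. For each $j$ there is $b_j\in\mathcal A_j$ with $d_j/2\le|a-b_j|\le d_j$. These $Q+1$ distances belong to (13), and any two differ by a factor of at least five. This contradicts Step 1. Hence sparse sets have at most $\ell:=Kq^Q$ points.

*Step 3: Choice of the points.* Take a finite subset of $\{x\in\mathcal X_1:\varrho(x)\le d/2\}$ and scan it in order of increasing $\varrho$. Keep a point $x$ if its distance from every point already kept is at least $\varrho(x)$. The kept set is sparse, and each scanned $x$ is within $\varrho(x)$ of it. Thus the closed sets

$$\Big\{(a_1,\dots,a_\ell)\in\mathcal X_1^\ell:\min_j|x-a_j|\le\varrho(x)\Big\},\qquad x\in\mathcal X_1,\ \varrho(x)\le d/2,$$

have the finite intersection property. By compactness they have a common element. At the remaining points of $\mathcal X_1$ we have $\varrho(x)>c\tau/2$, so the assertion holds with $C_1=\max\{1,2\operatorname{diam}(\mathcal X_1)/c\}$. ∎

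### Proof of Lemma 2

Work on a closed ball containing $\mathcal X_1$. For a point $b$ of this ball,

$$\varphi(x)=\varphi(b)+\sum_{l=1}^N(x_l-b_l)\varphi^{[l]}(x),\qquad\varphi^{[l]}(x)=\int_0^1\partial_l\varphi\big(b+s(x-b)\big)ds .$$

The $C^{k-1}$ norm of $\varphi^{[l]}$ is at most the $C^k$ norm of $\varphi$. Apply this identity recursively to the remainders, $r\ell$ times in all, using each $a_j$ as base point $r$ times. The result is a polynomial of degree less than $r\ell$ with uniformly bounded coefficients. The remainder is bounded by $C\prod_j|x-a_j|^r\le C\min_j|x-a_j|^r$. ∎
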